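# Counting the exchanges needed to apply a factorized preconditioner on an overlapping decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study preconditioners given by point or block triangular factors when unknowns may be replicated on several processors. Notay showed that three exchanges suffice to apply such a preconditioner, provided that the interfaces admit a suitable labelling and that the factors satisfy sparsity conditions tied to the labels. We assume only that every entry of the factors is stored on some processor.

Let $\kappa+1$ be the number of pieces, each lying on one processor, into which the worst dependency path must be cut. In exact arithmetic, $\kappa$ exchanges suffice, with the total traffic of at most four ordinary exchanges. Only entries stored more than once are used repeatedly, by a factor at most exponential in their number of copies.

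The count is optimal in the following sense. Fix the decomposition and the pattern, let $\kappa\ge2$, and let each node carry $d$ unknowns. Any deterministic protocol with fewer rounds that is exact on small integer data sends $\Omega(d^{1+\varepsilon})$ bits, set-up included, for some $\varepsilon>0$. Our scheme sends $O(d\log d)$.

**keywords:** iterative methods for linear systems, parallel computing, preconditioning, communication lower bounds.

**AMS classification:** 65F10, 65F08, 65Y05, 68Q11.

## 1 Introduction

The triangular solves of an incomplete factorization or SSOR preconditioner are hard to parallelize because they require repeated synchronization. Keeping copies of the interface unknowns on several processors reduces this cost. We ask how far it can be reduced: given the storage and the factors, how many times must the processors communicate to apply the preconditioner unchanged?

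Notay [12] gave an algebraic framework for this question and a sufficient condition for three exchanges. Interfaces are labelled "first" or "last", the labels must obey two compatibility rules, and the factors must vanish in certain positions determined by the labels. The rules suit regular processor grids. They force equal labels wherever exactly three subdomains meet, and on irregular decompositions entries generally have to be discarded [12, Section 4].

Later work has mostly designed orderings and distributions that make the solves parallel. Haase [6] uses the same vector representations with restricted patterns. Hysom and Pothen [8] colour the subdomains, Magolu monga Made and van der Vorst [10] use pseudo-overlap, and Hénon and Saad [7] arrange the interface in a hierarchy. Grigori and Moufawad [5] combine reordering with ghost layers. Recent schedulers reduce the synchronization cost of ordinary substitution [3, 15], and replication in such schedules is studied in [13]. We know of no work that determines the least number of exchanges for a given covering and a given pattern.

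We remove the labels and the conditions tied to them, and keep only the requirement that each entry be stored somewhere. A number $\kappa$, read from the dependency paths, then governs the problem. Theorem 1 gives a scheme with $\kappa$ exchanges, whose price is extra arithmetic on the replicated entries. Theorem 2 shows that, for $\kappa\ge2$, no exact deterministic protocol can save a round without a volume that is superlinear in the number of unknowns per node. Theorem 3 recovers the exchange counts of [12] as special cases.

Several tools are borrowed. Writing a triangular matrix as a shortest product of convenient factors is the idea of partitioned inverses [1]. Our factors are sets of entries, and they are selected by where the entries are stored. They are inverted by Möbius inversion [14]. The lower bound belongs to the study of rounds in pointer chasing [11], and Lemma 3 adapts the method of Viola and Wigderson [16], with the averaging argument familiar from [2]. The bound of [16] is sublinear in the number of points, whereas we need a superlinear one for matrix–vector products. Chains of such products were considered in a different communication model in [9].

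Section 2 sets up the framework and outlines the results, and Section 3 proves them. Section 4 gives applications. Section 5 shows how to compute $\kappa$ and the schedule.

## 2 Parallelization of the preconditioning step

We use the framework of [12]. There are $n$ nodes and $N$ processors. Processor $p$ holds a node set $P_p$, and these sets cover $[1,n]$. A node may carry several unknowns, in which case matrix entries are blocks. Put
$$S_i=\{p: i\in P_p\},\qquad m=\max_i|S_i| .$$

Let $\mathcal L$ be the boolean matrix that copies a global vector to the processors. A vector $\hat x$ of local values is a *replicated* representation of $x$ if $\hat x=\mathcal Lx$, and a *distributed* one if $x=\mathcal L^t\hat x$. The matrix $\Sigma=\mathcal L\mathcal L^t$ replaces each copy by the sum of all copies. An *exchange* is one communication step that forms such sums at selected nodes, for one or several vectors. The preconditioning step must compute
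$$\hat g=\mathcal L\,B^{-1}\mathcal L^t\,\hat r . \tag{2.1}$$

Let $B=LP^{-1}U$, with invertible factors that are respectively lower triangular, diagonal and upper triangular with respect to the nodes. A local scaling by the diagonal blocks gives
$$B^{-1}=(I-F)^{-1}D\,(I-E)^{-1},$$
where $E$ is strictly lower triangular, $F$ strictly upper triangular and $D$ diagonal. Processor $p$ stores the entries whose row and column both lie in $P_p$. The *pattern* is the set of positions at which $E$ or $F$ may be nonzero. Our only assumption on it is

**(a)** $S_i\cap S_j\neq\emptyset$ for every position $(i,j)$ of the pattern.

**The theorem of [12].** Each pair of processors with a common node receives one of the labels $f$, $\ell$, $o$. Properties 1 and 2 of [12] require that, on every $S_i$, "equal or labelled $f$" and "equal or labelled $\ell$" be equivalence relations, and that every $f$-class meet every $\ell$-class.

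Write $j\to i$ if $i\ne j$ and one of $L_{ij},U_{ji},P_{ij},P_{ji}$ is nonzero. For such pairs, [12] requires (a) and two further conditions. These imply, for each $p\in S_i\cap S_j$:

**(b)** the $\ell$-class of $p$ in $S_j$ is contained in $S_i$;

**(c)** the $f$-class of $p$ in $S_i$ is contained in $S_j$.

The conclusion [12, (2.14)] is
$$\mathcal LB^{-1}\mathcal L^t=\Sigma_f\,\hat U^{-1}\hat P\,\Delta_f\,\Sigma_\ell\,\hat L^{-1}\,\Sigma_f . \tag{2.2}$$
Here hats denote restrictions to the processors, $\Sigma_f$ and $\Sigma_\ell$ sum over the classes, and $\Delta_f$ is diagonal. The three exchanges reduce to one if all labels are $\ell$, and to two if all are $f$.

**The dependency graph.** A *located graph* is a finite acyclic digraph without isolated vertices, with the following data.

- Each vertex $v$ has a nonempty set $S(v)$ of processors. This set is a singleton if $v$ is a sink.
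- Each arc $e=(v,u)$ has $S(e)=S(v)\cap S(u)\ne\emptyset$, and a weight $W_{uv}$ known to the processors in $S(e)$.
- Each source $v$ has a value $b_v$ known to the processors in $S(v)$. Elsewhere $b_v=0$.

The task is to find, at the sinks, the solution of $x=b+Wx$.

The step (2.1) is such a task. Its graph $\mathcal G$ has vertices $y_i,g_i$ located on $S_i$. For each $p\in S_i$ it also has an input $r_{i,p}$ and an output $g_{i,p}$ located on $\{p\}$. The inputs carry $\hat r$, and the arcs are:

| arc | $r_{i,p}\to y_i$ | $y_j\to y_i$ | $y_i\to g_i$ | $g_j\to g_i$ | $g_i\to g_{i,p}$ |
|---|---|---|---|---|---|
| weight | $I$ | $E_{ij}$ | $D_i$ | $F_{ij}$ | $I$ |

The second and fourth kinds range over the pattern. Paths made of them are called *$E$-paths* and *$F$-paths*.

Paths are directed and have at least one arc. For a path $\pi$, let $S(\pi)$ be the intersection of the sets $S(v)$ along it, and call $\pi$ *local* if $S(\pi)\ne\emptyset$. Let $c(\pi)$ be the least number of consecutive local subpaths into which the arcs of $\pi$ can be cut. Define
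$$\boxed{\ \kappa=\max_\pi c(\pi)-1\ } \tag{2.3}$$
Extending a path cannot decrease $c$, so the maximum is attained on a path from a source to a sink.

Our main result is that **$\kappa$ exchanges suffice under (a) alone, and that this number cannot be lowered in the sense of Theorem 2.**

One case has a closed form. Let $\mathcal T$ be the family of all nonempty intersections of one or more sets $S(v)$. Define integers $\mu_T$ recursively by
$$\sum_{T\in\mathcal T,\ T\subseteq S}\mu_T=1\qquad(S\in\mathcal T), \tag{2.4}$$
and choose an owner $o(T)\in T$ for each $T$. Let $R_T$ restrict to the nodes $i$ with $T\subseteq S_i$. Let $\hat H_E$ be block diagonal with $p$th block
$$\sum_{o(T)=p}\mu_T\,R_T^t\,(I-R_TER_T^t)^{-1}R_T ,$$
regarded as a matrix on $P_p$, and define $\hat H_F$ in the same way. If all $E$-paths and all $F$-paths are local, then
$$\mathcal LB^{-1}\mathcal L^t=\Sigma\,\hat H_F\,\hat D\,\Sigma\,\hat H_E\,\Sigma . \tag{2.5}$$
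This is a counterpart of (2.2) that needs no labels.

**Remark 1.** For a regular grid of boxes sharing their boundaries, $\mu_T=\pm1$ according to the codimension. An entry inside a face is then used at most three times, and an entry inside an edge of a three-dimensional box at most nine times. The figures for (2.2) are two and four, so (2.2) does less interface work when it applies. We work in exact arithmetic and do not analyse the rounding effects of the signs.

## 3 Theoretical results

The construction assigns a stage to every arc. In a located graph, define the *levels*
$$\lambda(e)=\max\{c(\pi):\pi\text{ ends with }e\},\qquad \lambda(v)=\max\{\lambda(e): e\text{ enters }v\},$$
with $\lambda(v)=0$ at a source. Arc levels lie in $[1,\kappa+1]$.

**Lemma 1.**

*(1) If $e$ leaves $v$, then $\lambda(v)\le\lambda(e)\le\lambda(v)+1$. In particular, levels do not decrease along a path.*

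*(2) A path whose arcs all have the same level is local.*

**Proof.** If $v$ is a source, then $\lambda(e)=1$. Otherwise (1) follows from $c(\pi)\le c(\pi e)\le c(\pi)+1$ for the paths $\pi$ ending at $v$.

For (2), let $\pi=e_1\cdots e_k$ have all levels equal to $t$. Choose a possibly empty path $\sigma$ with $c(\sigma e_1)=t$. Since $\lambda(e_k)=t$, the path $\sigma\pi$ can be cut into at most $t$ local pieces. The arc $e_1$ cannot lie in one of the first $t-1$ pieces, because $c(\sigma e_1)=t$. Hence it lies in the last piece, which therefore contains $\pi$. □

**Lemma 2.** *Take a set of arcs such that every path made of them is local. Let $M$ be the part of $W$ on these arcs, and let $M_T$ be the part on those among them with $T\subseteq S(e)$. Then*
$$M^k=\sum_{T\in\mathcal T}\mu_T\,M_T^k\qquad(k\ge1).$$

**Proof.** An entry of $M^k$ is a sum, over paths $\pi$ with $k$ arcs, of ordered products of weights. The term of $\pi$ occurs in $M_T^k$ exactly when $T\subseteq S(\pi)$. Since $\pi$ is local, $S(\pi)\in\mathcal T$. By (2.4), the total coefficient of this term on the right is $1$. □

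**Corollary 1.** *If all $E$-paths and $F$-paths are local, then (2.5) holds.*

*Conversely, suppose that for all $E$ with the given pattern, $(I-E)^{-1}$ is a sum of $N$ matrices, the $p$th depending only on the entries stored on $p$. Then all $E$-paths are local. The same holds for $F$.*

**Proof.** Sum Lemma 2 over $k$, and use (2.4) with $S=S_i$ for the term $k=0$. This gives $\mathcal L^t\hat H_E\mathcal L=(I-E)^{-1}$, and likewise for $F$. Then (2.5) follows from $\Sigma=\mathcal L\mathcal L^t$ and $\hat D\mathcal L=\mathcal LD$.

For the converse, take a nonlocal $E$-path with $k$ arcs. Put $t_1,\dots,t_k\in\{0,1\}$ in the leading positions of its blocks, and set the rest of $E$ to zero. One entry of $(I-E)^{-1}$ equals $t_1\cdots t_k$, while each of the $N$ summands is independent of some $t_j$. The alternating sum over $\{0,1\}^k$ gives $\pm1=0$, a contradiction. □

We now give the general scheme (Theorem 1), then the lower bound (Lemma 3 and Theorem 2), and finally the comparison with [12] (Theorem 3).

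Let $W_t$ be the part of $W$ on the arcs of level $t$. Let $W_{t,T}$ be the part on those among them with $T\subseteq S(e)$. Each processor $p$ runs the following algorithm on the vertices it holds.

```
z^(p) := 0 ;  ξ := b
for t = 1, ..., κ+1 :
    for every T in 𝒯 with o(T) = p :
        solve  w = W_{t,T} (ξ + w)  by substitution
        z^(p) := z^(p) + μ_T w
    if t ≤ κ, for every v with λ(v) = t or λ(v) = t+1 :
        ξ_v := sum of z_v^(q) over q in S(v)        (exchange)
```

**Theorem 1.** *For every located graph, the algorithm ends with $z^{(p)}_v=x_v$ at each sink $v$, where $S(v)=\{p\}$. Moreover:*

*(1) it uses $\kappa$ exchanges and no other communication;*

*(2) each vertex takes part in at most two exchanges;*

*(3) the weight of an arc $e$ multiplies a vector at most $2^{|S(e)|}-1$ times, counting all processors.*

*In particular, under (a), the step (2.1) can be carried out with $\kappa$ exchanges, whose total traffic is at most that of four applications of $\Sigma$. An entry stored on a single processor is used at most once.*

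**Proof.** By Lemma 1(1), an arc of level $t$ is never followed by an arc of lower level. Hence $W_{t'}W_t=0$ for $t'<t$, and
$$I-W=(I-W_1)(I-W_2)\cdots(I-W_{\kappa+1}).$$
Put $x^{(0)}=b$ and $x^{(t)}=(I-W_t)^{-1}x^{(t-1)}$, so that $x^{(\kappa+1)}=x$. By Lemma 1(2), Lemma 2 applies to $W_t$, and
$$x^{(t)}-x^{(t-1)}=\sum_{T\in\mathcal T}\mu_T\sum_{k\ge1}W_{t,T}^k\,x^{(t-1)} . \tag{3.1}$$

We show by induction that $b+\sum_qz^{(q)}=x^{(t)}$ after stage $t$, the local vectors being extended by zero.

At the start of stage $t$, we have $\xi_v=x_v^{(t-1)}$ at the tail $v$ of every arc of level $t$. This is clear for $t=1$. For $t>1$, Lemma 1(1) gives $\lambda(v)\in\{t-1,t\}$. So $v$ is not a source, $b_v=0$, and $\xi_v$ was set by the exchange that closed stage $t-1$.

The vector $w$ computed for $T$ is therefore the inner sum in (3.1). Its computation involves only arcs with $T\subseteq S(e)$, and all of these are held by $o(T)$. This completes the induction. At a sink, $b_v=0$ and only one processor contributes, so no final exchange is needed.

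This proves correctness and (1). A vertex $v$ is exchanged only after stages $\lambda(v)-1$ and $\lambda(v)$, which proves (2). An arc $e$ is used only in stage $\lambda(e)$, once for each $T\in\mathcal T$ with $T\subseteq S(e)$, which proves (3).

In $\mathcal G$, only $y_i$ and $g_i$ can be located on more than one processor. Thus each node is summed at most four times. □

For the lower bound we allow much more than exchanges. Fix the covering and the pattern, and let every node carry $d$ unknowns. Processor $p$ starts with its entries and its part of $\hat r$. A *protocol* is a deterministic procedure of the following kind.

- In a set-up phase, all processors receive a string of $V_0$ bits. It may depend in any way on $E,D,F$, but not on $\hat r$.
- In each *round*, every processor publishes a string computed by any rule from what it knows. All processors read these strings at the end of the round. Their lengths are fixed beforehand and add up to $V$ over all rounds.
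- At the end, each processor returns its part of $\hat g$.

Thus messages may be nonlinear, may contain matrix entries, and may reach distant processors. We require exact results only on *test data*: the scalar entries of $E,F,\hat r$ are $0$ or $1$, and each $D_i$ is $I$ or $2I$.

On test data, the algorithm of Theorem 1 sends $O(d)$ integers of size polynomial in $d$. It is therefore a protocol with $\kappa$ rounds, $V_0=0$ and $V=O(d\log d)$.

**Lemma 3.** *Let $s\ge1$ and $d\ge16$. Let $X_0$ range over $\mathbb F_2^d$ and $X_1,\dots,X_s$ over $\mathbb F_2^{d\times d}$. For $0\le k\le s$, let $h_k$ be a function of $h_0,\dots,h_{k-1}$ and of the $X_j$ with $j\ne k$. Suppose that $h_k$ has $v_k$ bits for $k<s$, and that $h_s=X_s\cdots X_1X_0$ always. Then*
$$\sum_{k=0}^{s-1}\frac{v_k+1}{n_k}\ \ge\ 2^{-s-2}\,d$$
*for all positive integers $n_0,\dots,n_{s-1}$ with product at most $d/2$.*

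**Proof.** Put $\Pi_k=n_0\cdots n_k$ and $\theta_k=\sum_{j\le k}(v_j+1)/n_j$. Suppose that $\theta_{s-1}<2^{-s-2}d$.

For $k=0,\dots,s-1$ we construct a list of $n_k$ values of $X_k$ and a set $Z_k$ of tuples $(X_{k+1},\dots,X_s)$. A *$k$-choice* selects one position in each of the lists $0,\dots,k$, so there are $\Pi_k$ of them. We maintain three properties:

(i) $Z_k$ has density at least $2^{-\Pi_k\theta_k}$ in the set of all tuples;

(ii) for each $k$-choice, $h_0,\dots,h_k$ are constant on $Z_k$;

(iii) the vectors $X_k\cdots X_0$ given by the $k$-choices span a space of dimension $\rho_k\ge2^{-k-1}\Pi_k$.

To start, let $Z_{-1}$ be the set of all inputs, $\Pi_{-1}=\rho_{-1}=1$ and $\theta_{-1}=0$. We regard $X_0$ as a linear map on $\mathbb F_2$.

Assume that step $k-1$ is done. Draw $n_k$ values of $X_k$ uniformly and independently. Let $Z'$ consist of the tuples $z$ such that $(X_k,z)\in Z_{k-1}$ for every value drawn. If $\phi(z)$ is the fraction of all $X_k$ with $(X_k,z)\in Z_{k-1}$, the expected density of $Z'$ is the mean of $\phi^{n_k}$. By Jensen's inequality and (i), it is at least
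$$\epsilon=2^{-\Pi_k\theta_{k-1}} .$$

Apply the drawn maps to a basis of the space in (iii) at step $k-1$. This gives $J=n_k\rho_{k-1}$ independent uniform vectors of $\mathbb F_2^d$, where
$$2^{-k}\Pi_k\le J\le\Pi_k\le d/2 .$$
If their rank is below $J/2$, then more than $J/2$ of them lie in the span of their predecessors. Each such event has conditional probability at most $2^{-d/2}$. A union bound over the sets of positions shows that the rank is below $J/2$ with probability at most $2^{J-Jd/4}$.

Since $k\le s-1$, we have $\Pi_k\theta_{k-1}\le 2^kJ\cdot2^{-s-2}d\le Jd/8$. Since $d\ge16$, we have $Jd/8\ge J+1$. Hence
$$2^{J-Jd/4}\le2^{-1-Jd/8}\le\epsilon/2 .$$
Some draw therefore has rank at least $J/2$ and gives $Z'$ density at least $\epsilon/2$. Take it as the $k$th list. Then (iii) holds.

Fix a $(k-1)$-choice. The values $h_0,\dots,h_{k-1}$ are the same for all members of the new list and all $z\in Z'$. As $h_k$ does not read $X_k$, its value at $z\in Z'$ does not depend on the member of the new list. The values of $h_k$ for all $k$-choices are thus described by only $\Pi_{k-1}v_k$ bits.

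Let $Z_k$ be the part of $Z'$ on which these bits take their most frequent value. Then (ii) holds, and $Z_k$ has density at least
$$\epsilon\,2^{-1-\Pi_{k-1}v_k}\ \ge\ 2^{-\Pi_k\theta_k},$$
which is (i).

Finally, $h_s$ does not read $X_s$. By (ii), it is constant on $Z_{s-1}$ for each $(s-1)$-choice. All matrices in $Z_{s-1}$ therefore agree on a space of dimension $\rho_{s-1}$, so $Z_{s-1}$ has density at most $2^{-d\rho_{s-1}}$. With (i) and (iii) this gives $\theta_{s-1}\ge2^{-s}d$, a contradiction. □

**Theorem 2.** *Fix a covering and a pattern that satisfy (a) and have $\kappa\ge2$. There is an integer $s$, with $1\le s\le\kappa(m+1)$, such that the following holds for $d\ge16$. Every protocol with fewer than $\kappa$ rounds that is exact on test data satisfies*
$$\frac{V_0}{\alpha}+\frac{V+s}{\beta}\ \ge\ 2^{-s-2}\,d \tag{3.2}$$
*for all integers $\alpha\ge\beta\ge1$ with $\alpha\beta^{s-1}\le d/2$. Consequently, as $d\to\infty$:*

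*(1) $V_0+V=\Omega(d^{1+1/s})$;*

*(2) if $V\le d(\log d)^{O(1)}$, then $V_0\ge d^2/(\log d)^{O(1)}$.*

**Proof.** Adding empty rounds if necessary, we may assume that there are $\kappa-1$ rounds.

*Choice of arcs.* Take a path $\pi$ of $\mathcal G$ from an input to an output with $c(\pi)=\kappa+1$. It contains exactly one arc of the form $y_\tau\to g_\tau$. Let $e_0,\dots,e_l$ be its other arcs, in order. Then $e_0$ is the input arc, $e_l$ is the output arc, and the remaining arcs carry distinct blocks of $E$ or $F$.

The set $S_\tau$ contains the set of the arc preceding $y_\tau\to g_\tau$, so this middle arc can always join the piece before it. Hence $e_0,\dots,e_l$ cannot be cut into $\kappa$ or fewer consecutive groups that each have a common processor. Cutting greedily, we obtain indices $0=a_1<a_2<\dots<a_{\kappa+1}\le l$ with
$$\bigcap_{a_t\le j\le a_{t+1}}S(e_j)=\emptyset\qquad(1\le t\le\kappa).$$

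For each round $t\le\kappa-1$ and each processor $p$, choose $\nu(t,p)\in[a_t,a_{t+1}]$ with $p\notin S(e_{\nu(t,p)})$. Take $a_t$ whenever possible, so that at most $m+1$ indices are used for each $t$.

Let $S(e_l)=\{q\}$, and choose $\nu^*\in[a_\kappa,a_{\kappa+1}]$ with $q\notin S(e_{\nu^*})$. Then $1\le\nu^*<l$, and $\nu^*\ge\nu(t,p)$ for all $t,p$. List the chosen indices, together with $0$, as
$$0=\nu_0<\nu_1<\dots<\nu_s=\nu^* .$$
We have $1\le s\le\kappa(m+1)$.

*Choice of data.* Let $\hat r$ vanish except for a $0/1$ vector $X_0$ at the input of $\pi$. For $1\le k\le s$, give $e_{\nu_k}$ a $0/1$ matrix $X_k$ as its weight. Give the other arcs of $\pi$ the weight $I$. Set all remaining blocks of $E$ and $F$ to zero, and put $D_i=2I$ for $i\ne\tau$.

Modulo 2, only $\pi$ contributes to its output. Thus $q$ returns a vector congruent to $X_s\cdots X_0$. The initial data of a processor involve $X_k$ only if that processor belongs to $S(e_{\nu_k})$.

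*Reordering the messages.* Give index $\nu(t,p)$ to the string published by $p$ in round $t$, and index $0$ to the set-up string. For $k<s$, let $h_k$ be the concatenation of all strings of index $\nu_k$. Let $h_s$ be the result of $q$ at the output of $\pi$, reduced modulo 2.

The set-up string does not depend on $X_0$. A string of round $t$ and index $\nu_k$ is computed from local data that do not involve $X_k$, and from earlier strings. These earlier strings have index at most $a_t\le\nu_k$. By induction on $t$, every string of index $\nu_k$ is therefore a function of $h_0,\dots,h_{k-1}$ and of the $X_j$ with $j\ne k$.

This holds also for $k=s$. Since $q$ does not store $X_s$, it then holds for $h_s$. Lemma 3, with $n_0=\alpha$ and $n_1=\dots=n_{s-1}=\beta$, gives (3.2).

For (1), take $\alpha=\beta=\lfloor(d/2)^{1/s}\rfloor$. For (2), take
$$\beta=\lceil2^{s+3}(V+s)/d\rceil,\qquad \alpha=\lfloor d/(2\beta^{s-1})\rfloor .$$
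For large $d$ we have $\alpha\ge\beta$, and (3.2) gives $V_0\ge2^{-s-3}d\,\alpha$. □

Statement (2) is sharp up to the logarithmic factor. With $V_0=O(d^2)$ one can broadcast the factors, after which one round suffices. For the same reason the bound has to involve the volume. It is asymptotic in $d$, and we claim no lower bound for a single matrix with one unknown per node.

**Remark 2.** For a symmetric pattern, the bound persists for symmetric positive definite $B$, with $2d$ unknowns per node. Put $F=E^t$ and $E_{ij}=\operatorname{diag}(M,M'^{\,t})$. Here $M$ and $M'$ are the weights given above to $y_j\to y_i$ and $g_i\to g_j$, two arcs held by the same processors. Take $D_\tau=\begin{pmatrix}2I&I\\ I&2I\end{pmatrix}$, take $D_i=2I$ otherwise, and use the input $(X_0,0)$. The second half of the output is then $X_s\cdots X_0$ modulo 2. On this family of data the proof is unchanged.

**Theorem 3.** *Let $L,P,U$ be invertible, not necessarily triangular or diagonal, and let them satisfy the hypotheses of [12] recalled in Section 2. After merging some nodes with equal sets $S_i$ and renumbering, they have the form assumed in Section 2. For the pattern of their nonzeros, all $E$-paths and $F$-paths are local, and $\kappa\le3$. If all labels are $\ell$, then $\kappa\le1$. If all are $f$, then $\kappa\le2$.*

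**Proof.** In $S_i$, each $f$-class meets each $\ell$-class in exactly one processor. So all $\ell$-classes have the same size $m_i^{(\ell)}$.

Let $j\to i$. By (a) and (b), some $\ell$-class $C$ of $S_j$ lies within an $\ell$-class of $S_i$, so $m_j^{(\ell)}\le m_i^{(\ell)}$. If equality holds, $C$ meets every $f$-class of $S_i$, and (c) gives $S_i\subseteq S_j$ (compare [12, Theorem 5]). Hence $S_i$ is constant on every cycle of the relation $\to$.

Merge the strongly connected components and order them topologically. Then $L$ is block lower triangular, $U$ is block upper triangular and $P$ is block diagonal.

We claim that, for any chain $i_0\to\dots\to i_k$, the set $S_{i_0}\cap\dots\cap S_{i_k}$ contains an $f$-class of $S_{i_k}$. This is trivial for $k=0$. Suppose that it holds for a chain ending at $j$, with $f$-class $\Phi$, and let $j\to i$.

The $\ell$-class $C\subseteq S_i\cap S_j$ found above meets $\Phi$ in a processor $q$. By (c), the $f$-class of $q$ in $S_i$ lies in $S_j$, and hence in $\Phi$. This proves the claim.

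The $E$-paths follow such chains and the $F$-paths follow reversed chains, so all are local. A path of $\mathcal G$ from an input to an output can be cut into the input arc, the forward part with $y_\tau\to g_\tau$, the backward part, and the output arc. Hence $\kappa\le3$.

If all labels are $\ell$, then $j\to i$ implies $S_j\subseteq S_i$. The first two pieces can then be joined, and so can the last two. If all labels are $f$, then $j\to i$ implies $S_i\subseteq S_j$, and the two middle pieces can be joined. □

## 4 Applications

**The count of [12] can be necessary.** Consider a tridiagonal matrix on four consecutive subdomains with nonempty interiors and interfaces labelled $f,\ell,f$. Number the two middle subdomains from their $f$ interface towards the $\ell$ interface.

One path of $\mathcal G$ starts at the input of processor 1 on the first interface and crosses subdomain 2. It turns at the middle interface, crosses subdomain 3, and ends at the output of processor 4. It meets vertices located on $\{1\},\{2\},\{3\},\{4\}$, so $\kappa=3$. In the sense of Theorem 2, none of the exchanges in (2.2) can be removed.

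**Irregular decompositions.** If $|S_i|=3$, the class structure forces the three labels at $i$ to be all $f$ or all $\ell$. Suppose that one interface through such a point precedes an adjacent interior node, while another follows one. By (b) and (c), no labelling is then admissible.

No such obstacle arises here. Divide the nodes into an early set and a late set, with no relation $j\to i$ from a late node to an early one. Suppose that $j\to i$ implies $S_i\subseteq S_j$ within the early set, and $S_j\subseteq S_i$ within the late set. Entries from an early node to a late one need only satisfy (a).

Along any chain, the sets first shrink and then grow, with at most one crossing between the two parts. Their intersection is the set of the crossing arc, or that of an end node, and is nonempty. So (2.5) applies. Interfaces meeting at a triple point may thus be of different kinds, and entries joining an early interface to a late one may be kept.

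**Wide overlap.** Partition the nodes among the processors. Let $P_p$ contain all nodes within distance $\delta\ge1$ of part $p$ in the undirected graph of the pattern. A path that avoids inputs and outputs and has at most $2\delta$ off-diagonal arcs lies on the processor that owns its middle node.

If no $E$-path or $F$-path has more than $\eta\ge1$ arcs, it follows that
$$\kappa\le\lceil\eta/\delta\rceil+1 .$$
For an ordering by $\chi$ colours of the pattern, $\eta\le\chi-1$. No entry has to be discarded.

**Comparison with substitution.** Call a schedule a *substitution* if an entry $E_{ij}$ is multiplied only by the completed value of $y_j$, on a processor that stores the entry. Recomputation and the exchange of partial sums are allowed. On a fixed covering, such schedules can need arbitrarily many more exchanges than ours.

Take $N\ge3$ processors and $N-1$ layers of $N$ nodes. Place node $p$ of each layer on every processor except $p$. Let $E$ join all nodes of consecutive layers, and let $F$ have the transposed pattern. An $E$-path or $F$-path has at most $N-1$ nodes and is therefore local, so three exchanges suffice.

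In a substitution, processor $p$ cannot complete a value without a product involving node $p$ of the preceding layer. That product must be formed on another processor. Hence the first completion in each layer occurs at least one exchange after the first completion in the preceding layer, and the forward solve alone takes at least $N-2$ exchanges. The saving is paid for by the factor in Theorem 1(3), which is large in this example.

**Two exchanges per iteration.** Suppose that all $E$-paths and $F$-paths are local, as they are under the hypotheses of [12]. Suppose also that the off-diagonal nonzeros of the system matrix $A$ lie in the pattern, and that $A$ is stored in the same way as the factors. In the spirit of Eisenstat [4], consider
$$K=(I-E)^{-1}A\,(I-F)^{-1}$$
as a map between replicated vectors.

Its located graph has a source on $S_i$ feeding each $g_i$, the arcs of $F$, arcs $g_j\to y_i$ of weight $A_{ij}$, the arcs of $E$, and an output for each copy of $y_i$. A path from a source to a sink consists of a backward part, one arc of $A$, a forward part and an output arc.

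The arc of $A$ is diagonal, or lies in the pattern of $F$, or lies in that of $E$. It can therefore be joined to the backward or the forward part without loss of locality. Hence $\kappa\le2$ for this graph, and Theorem 1 applies $K$ with two exchanges.

Let $A$ and $D$ be symmetric positive definite and let $F=E^t$. Conjugate gradients for $A$ with preconditioner $B$ is then equivalent to conjugate gradients for $K$ with preconditioner $D^{-1}$. Multiplication by $D$ is local, and inner products of replicated vectors use the weights $1/|S_i|$. Apart from the global sums, an iteration needs two exchanges, whereas (2.2) with mixed labels needs three.

## 5 Computation of the schedule

Definition (2.3) ranges over all paths, but the paths need not be enumerated. For a vertex $v$ that is not a source, let $\mathcal S(v)$ be the family of sets $S(\pi)$, where $\pi$ ends at $v$ and all its arcs have level $\lambda(v)$.

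**Theorem 4.** *Let $e=(v,u)$ be an arc of a located graph. If $v$ is a source, then $\lambda(e)=1$. Otherwise $\lambda(e)=\lambda(v)$ if every member of $\mathcal S(v)$ meets $S(u)$, and $\lambda(e)=\lambda(v)+1$ if not.*

**Proof.** The case of a source is immediate. Suppose that some $S(\pi)\in\mathcal S(v)$ misses $S(u)$. Then $\pi e$ is not local, so $\lambda(e)\neq\lambda(v)$ by Lemma 1(2). Lemma 1(1) gives $\lambda(e)=\lambda(v)+1$.

Suppose instead that all members meet $S(u)$, and take any path ending with $e$. Group the arcs before $e$ by level. Those of level below $\lambda(v)$ form at most $\lambda(v)-1$ local pieces. Those of level $\lambda(v)$, if any, form with $e$ one more local piece. Thus $\lambda(e)\le\lambda(v)$, and Lemma 1(1) gives equality. □

Now visit the vertices in topological order. At a vertex $u$ that is not a source, Theorem 4 gives the levels of the entering arcs, and hence $\lambda(u)$. Each entering arc $e=(v,u)$ of level $\lambda(u)$ contributes $S(e)$ to $\mathcal S(u)$. If moreover $\lambda(v)=\lambda(u)$, it contributes $T\cap S(u)$ for every $T\in\mathcal S(v)$. These are all the members of $\mathcal S(u)$.

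Each family has fewer than $2^m$ members. One pass through $\mathcal G$, with $O(2^m)$ set operations per arc, therefore gives all the levels and $\kappa$. The pass depends only on the covering and the pattern.

The recursion (2.4) can also be avoided. Take for $\mathcal T$ all nonempty subsets of the sets $S(v)$, with $\mu_T=(-1)^{|T|+1}$. Then (2.4) holds by the binomial theorem, and Theorem 1 remains valid with the same bounds.

All of this concerns the application of given factors. The recurrences of an incomplete factorization are nonlinear, so Lemma 2 does not apply to them. We leave open the number of exchanges needed to compute the factors on an arbitrary covering.
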